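# Sharp bounds on pivots and outer iterations for low-rank training of hard-margin support vector machines

Claude

*Autonomous unpublished manuscript*

A support vector machine (SVM) can be trained on a partial Cholesky factor of its kernel matrix. Fletcher and Zanghirati proposed to enlarge the factor, in a sequence of outer iterations, by pivoting on the current support vectors. We show that this rule can be exponentially wasteful. There are high-dimensional data for the Gaussian kernel, with three support vectors and radius–margin ratio at most $\rho$, on which it takes $2^{\Omega(\rho^2)}$ pivots to reach half the optimal margin. It is known that $O(\rho^2)$ suffice.

We then find how far any rule can do better. Suppose that $m$ separable points are accessed only through the diagonal and columns of the kernel matrix, with at most $B\ge2$ columns per outer iteration. Let $\rho\ge2$, let $\varepsilon\le1/2$ be the relative error allowed in the margin, and put $\Lambda=\rho^2/\varepsilon$. If $m\ge(B+1)\Lambda$ and the dimension is unrestricted, the best worst-case expected number of outer iterations is
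$$\frac{\Lambda}{B}+\min\Big\{\Lambda,\ \Big(\frac{\log m}{\log B}\Big)^{2/3}\Lambda^{1/3}\Big\}$$
to within absolute constant factors. For deterministic rules it is of order $\Lambda$. The upper bounds hold for every positive semidefinite kernel. The lower bounds hold for the linear kernel and for sufficiently wide Gaussian kernels.

**CONTENTS**

1. Introduction
2. Low-rank separation
3. Pivoting on support vectors
4. A randomized pivoting scheme
5. Lower bounds for all schemes
6. Additional issues
7. Conclusion

References

## 1. Introduction

Our subject is the choice of pivots when a hard-margin SVM is trained with approximate factors $K\approx U^TU$ of its kernel matrix. Each pivot costs one column of $K$ and adds one variable to the primal problem. Columns requested together can be evaluated in a single sweep through the data. There are thus two things to count: the pivots, and the *outer iterations* in which they are requested.

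Fletcher and Zanghirati (2010, Section 5) solve the separation problem with the current factor, make its support vectors into pivots, and repeat. In their reported runs with a well-chosen kernel width, this takes at most 13 outer iterations, and the final rank is well below the number $m$ of points. They give no bound for either count.

In Section 2 we define a general pivoting scheme and state the optimal number of outer iterations for a given number of columns per iteration (Theorem 2.2). In Section 3 we examine the rule of Fletcher and Zanghirati. We construct high-dimensional data with three support vectors, and with squared radius–margin ratio $O(\log m)$, on which the rule factorizes the whole Gaussian kernel matrix (Theorem 3.1).

Section 4 describes a randomized scheme that attains the bound of Theorem 2.2, and Section 5 constructs data on which no scheme does better. Section 6 discusses the scope of the lower bounds, and Section 7 summarizes.

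Low-rank factors for kernel methods go back to Fine and Scheinberg (2001) and Williams and Seeger (2001). Let $\rho$ bound the radius–margin ratio and let $\varepsilon$ be the relative error in the margin. The greedy method of Gilbert (1966) needs $O(\rho^2/\varepsilon)$ points, found sequentially, and this number is optimal in order (Gärtner and Jaggi 2009). Cesa-Bianchi, Mansour and Shamir (2015) give lower bounds on the number of kernel entries and on the rank needed for learning. These results do not address batches.

The closest work on batches is that of Carmon, Jambulapati, Jin and Sidford (2021) on minimizing the largest of $m$ convex functions; see also Asi *et al.* (2021). For fixed $\varepsilon$ their method makes $O((\rho\log m)^{2/3}\log^2(\rho\log m))$ full passes, together with sampled evaluations. They prove that $\Omega(\rho^{2/3})$ passes are needed with a local oracle.

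The exponent $2/3$ also governs separation by matrix–vector products. There the upper bounds are due to Karmarkar, O'Carroll and Sidford (2026*a*, 2026*b*), and the lower bounds to Kornowski and Shamir (2024) and, for randomized methods, Wu and Fang (2026). These oracles differ from ours. In each case the bounds are separated by logarithmic factors, and the lower bound on passes or products does not grow with $m$.

The exponent $2/3$ is therefore not new. What we add, besides the exponential example, is the complete trade-off for kernel columns, with no logarithmic gap in any of the four parameters. In particular the factor $(\log m/\log B)^{2/3}$, where $B$ is the batch size, is shown to be necessary. The main device is a chain of constraints in which every link is concealed behind several layers of similar points.

### Notation

Bold letters denote column vectors, $\boldsymbol e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural. The constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise. Arithmetic is exact.

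## 2. Low-rank separation

Let the points $\boldsymbol v_i$ be divided into non-empty plus and minus classes, with index sets $\mathcal P$ and $\mathcal M$. Write $K_{ij}=\boldsymbol\phi_i^T\boldsymbol\phi_j$, where $\boldsymbol\phi_i=\boldsymbol\phi(\boldsymbol v_i)$ is the feature vector. The linear kernel has $\boldsymbol\phi_i=\boldsymbol v_i$, and the Gaussian kernel has $K_{ij}=\exp(-\|\boldsymbol v_i-\boldsymbol v_j\|^2/(2\sigma^2))$. Consider the family of half-differences
$$\mathcal D=\{\tfrac12(\boldsymbol\phi_i-\boldsymbol\phi_j)\mid i\in\mathcal P,\ j\in\mathcal M\}.$$
A unit normal $\boldsymbol w$, with its best offset, has margin $\min_{\boldsymbol p\in\mathcal D}\boldsymbol w^T\boldsymbol p$.

For a set $\mathcal S$ of pivots, let $\mathcal L(\mathcal S)$ be the span of the $\boldsymbol\phi_i$, $i\in\mathcal S$, and let $\Pi_{\mathcal S}$ be the orthogonal projector onto it. The columns of the partial Cholesky factor are the vectors $\Pi_{\mathcal S}\boldsymbol\phi_i$, expressed in an orthonormal basis. Hence the *standard problem* for that factor is
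$$\text{SP}(\mathcal S):\qquad h(\mathcal S)=\max_{\boldsymbol w\in\mathcal L(\mathcal S),\ \|\boldsymbol w\|=1}\ \min_{\boldsymbol p\in\mathcal D}\boldsymbol w^T\boldsymbol p. \tag{2.1}$$
We put $h(\mathcal S)=0$ if $\mathcal L(\mathcal S)=\{\boldsymbol 0\}$. The *support vectors* are the points whose constraints are active. Clearly
$$h(\mathcal S)\le\|\Pi_{\mathcal S}\boldsymbol p\|\qquad\text{for all }\boldsymbol p\in\operatorname{conv}\mathcal D. \tag{2.2}$$

If $h(\mathcal S)>0$, then (2.1) is equivalent to a convex QP and has a unique solution $\boldsymbol w$. Its multipliers provide a vector $\boldsymbol p\in\operatorname{conv}\mathcal D$, formed from the features of support vectors, such that
$$\Pi_{\mathcal S}\boldsymbol p=h(\mathcal S)\boldsymbol w. \tag{2.3}$$

Let $h_*$ be the margin when all points are pivots. We assume throughout that $h_*>0$, so that $h_*$ is the distance from the origin to $\operatorname{conv}\mathcal D$. Let $R>0$ and $\rho\ge2$ satisfy
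$$\|\boldsymbol p\|\le R\quad(\boldsymbol p\in\mathcal D),\qquad h_*\ge R/\rho. \tag{2.4}$$
Fix $0<\varepsilon\le1/2$ and put $\Lambda=\rho^2/\varepsilon$. We call $\mathcal S$ *accurate* if $h(\mathcal S)\ge(1-\varepsilon)h_*$.

**Definition 2.1.** A *scheme with batch size $B$* is given the labels, the diagonal of $K$, and $R,\rho,\varepsilon$. In each outer iteration it requests at most $B$ indices and then receives those columns of $K$. It may use random numbers and unlimited computation. When it stops, the set of all requested indices must be accurate.

**Theorem 2.2.** *Let $\rho\ge2$, $0<\varepsilon\le1/2$, $B\ge2$ and $m\ge(B+1)\Lambda$. Consider data sets of $m$ points, in any dimension, that satisfy (2.4). The least worst-case expected number of outer iterations of a scheme with batch size $B$ is*
$$\Theta\Big(\frac\Lambda B+\min\Big\{\Lambda,\ \Big(\frac{\log m}{\log B}\Big)^{2/3}\Lambda^{1/3}\Big\}\Big). \tag{2.5}$$
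*For deterministic schemes it is $\Theta(\Lambda)$. The upper bounds hold for every positive semidefinite kernel. The lower bounds hold for the linear kernel, and for the Gaussian kernel with $\sigma$ sufficiently large relative to the data.*

The proof occupies Sections 2.1, 4 and 5.

### 2.1. Sequential bounds

The facts in this subsection are standard, and we include their short proofs. Scale the features so that $R=1$. For a finite set $\mathcal W\subset\operatorname{conv}\mathcal D$, let $\boldsymbol x(\mathcal W)$ solve
$$\text{minimize }\|\boldsymbol x\|^2\quad\text{subject to }\boldsymbol x^T\boldsymbol p\ge1,\quad\boldsymbol p\in\mathcal W.$$
This vector lies in the span of $\mathcal W$ and has norm at most $1/h_*$. The violation
$$\ell_{\boldsymbol p}(\boldsymbol x)=\max\{0,\,1-\boldsymbol x^T\boldsymbol p\}$$
is convex and 1-Lipschitz in $\boldsymbol x$.

Let $\mathcal W\subset\mathcal W'$, with solutions $\boldsymbol x$ and $\boldsymbol x'$. Optimality of $\boldsymbol x$ gives $\boldsymbol x^T(\boldsymbol x'-\boldsymbol x)\ge0$. Therefore
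$$\ell_{\boldsymbol p}(\boldsymbol x)^2\le\|\boldsymbol x'-\boldsymbol x\|^2\le\|\boldsymbol x'\|^2-\|\boldsymbol x\|^2\qquad(\boldsymbol p\in\mathcal W'). \tag{2.6}$$

**Lemma 2.3.** *Let $\boldsymbol p_1,\dots,\boldsymbol p_T\in\operatorname{conv}\mathcal D$ and $\boldsymbol x_k=\boldsymbol x(\{\boldsymbol p_j\mid j<k\})$. If $\boldsymbol x_k^T\boldsymbol p_k\le(1-\varepsilon)h_*\|\boldsymbol x_k\|$ for all $k\le T$, then $T\le4\Lambda$.*

*Proof.* Put $y_k=h_*\|\boldsymbol x_k\|\in[0,1]$ and $\delta_k=1-(1-\varepsilon)y_k\in[\varepsilon,1]$. By (2.6), $y_{k+1}^2-y_k^2\ge\delta_k^2/\rho^2$. Hence $\delta_k-\delta_{k+1}\ge\delta_k^2/(4\rho^2)$, and so $1/\delta_{k+1}-1/\delta_k\ge1/(4\rho^2)$. Summation gives $T/(4\rho^2)\le1/\varepsilon$. □

The *greedy scheme* chooses $\boldsymbol p_k\in\mathcal D$ to minimize $\boldsymbol x_k^T\boldsymbol p$, and requests its two columns. The hypothesis of the lemma holds for as long as the pivot set is inaccurate. Thus $\lfloor4\Lambda\rfloor$ iterations suffice. This proves the upper bound $O(\Lambda)$ in Theorem 2.2.

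## 3. Pivoting on support vectors

The rule of Fletcher and Zanghirati, with their two-point initialization, is as follows.

1. Let $\boldsymbol w_0$ be the unit vector along $\boldsymbol\phi_i-\boldsymbol\phi_j$, where $i\in\mathcal P$, $j\in\mathcal M$ is the closest such pair. Let $\mathcal S_1$ consist of the plus point minimizing $\boldsymbol w_0^T\boldsymbol\phi$ and the minus point maximizing it.
2. For $k=1,2,\dots$, solve SP$(\mathcal S_k)$ and add its support vectors to $\mathcal S_k$ to obtain $\mathcal S_{k+1}$. Stop if nothing is added.

We take each SP to be solved globally. We call it *non-degenerate* if the vectors $(\Pi_{\mathcal S}\boldsymbol\phi_i,1)$ of its support vectors are linearly independent and all their multipliers are positive. In that case it does not matter whether support vectors are recognized by activity or by multipliers.

Suppose that $h(\mathcal S_1)>0$, and let $\boldsymbol p_k$ be the vector in (2.3) for $\mathcal S_k$. Then $\boldsymbol p_k\in\mathcal L(\mathcal S_{k+1})$. The vector $\boldsymbol x_k$ of Lemma 2.3 therefore lies in $\mathcal L(\mathcal S_k)$, and $\boldsymbol x_k^T\boldsymbol p_k\le h(\mathcal S_k)\|\boldsymbol x_k\|$. So the rule reaches an accurate set within $4\Lambda$ iterations.

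If those iterations are non-degenerate, then $|\mathcal S_{k+1}|\le2|\mathcal S_k|+1$, and at most $3\cdot2^{4\Lambda}$ pivots are used to reach it. We now show that the exponential cannot be removed, even for $\varepsilon=1/2$.

**Theorem 3.1.** *For every integer $T\ge2$ there are $m=2^{T-1}+3$ distinct labelled points in $\mathbb R^{m-1}$ with the following properties for the Gaussian kernel with $\sigma=1$.*

*(i) The full problem has exactly three support vectors, and (2.4) holds with $\rho^2=7T$.*

*(ii) For $k<T$, the problem SP$(\mathcal S_k)$ is non-degenerate and $0<h(\mathcal S_k)<h_*/2$. Moreover $|\mathcal S_T|=m-2$.*

*(iii) Each of these $m-2$ pivots has a residual diagonal element of at least $1/(40T)$ when it is used.*

*(iv) The rule stops only when all $m$ points are pivots.*

**Remark 3.2.** Fletcher and Zanghirati also recommend ordering the new pivots by their residual diagonal elements, and rejecting those below a small tolerance. By (iii), no tolerance below $1/(40T)$ alters (ii).

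*Proof.* We build $T$ generations of decoy points, and arrange that each outer iteration selects exactly the next generation.

*The points.* Put $t=1/(16T)$. Take disjoint index sets $\mathcal G_1,\dots,\mathcal G_T$ of sizes $1,1,2,4,\dots,2^{T-2}$, and orthonormal vectors $\boldsymbol g_k$, $\boldsymbol f_i$, $\boldsymbol f$. The only minus point is $\boldsymbol v_0=\boldsymbol 0$. The plus points are the decoys
$$\boldsymbol v_i=\sqrt t\,(\boldsymbol g_k+\boldsymbol f_i),\qquad i\in\mathcal G_k,$$
and two further points
$$\boldsymbol v_\pm=\boldsymbol u\pm(2t-4t^2)^{1/2}\boldsymbol f,\qquad\boldsymbol u=\frac{\sqrt t}{2T}\sum_{k=1}^T\boldsymbol g_k.$$
Here $\|\boldsymbol u\|^2=4t^2$, and $\boldsymbol u^T\boldsymbol v_i=8t^2$ for every decoy. All plus points have squared norm $2t$.

Put $\theta=\exp(-t)$ and $\mu=\exp(t)-1$, so that $t\le\mu\le1.02t$. For plus points we may write $\boldsymbol\phi_i=\theta(\boldsymbol\phi_0+\boldsymbol\psi_i)$ with $\boldsymbol\psi_i\perp\boldsymbol\phi_0$. Then
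$$H_{ij}:=\boldsymbol\psi_i^T\boldsymbol\psi_j=\exp(\boldsymbol v_i^T\boldsymbol v_j)-1,\qquad\boldsymbol p_i:=\tfrac12(\boldsymbol\phi_i-\boldsymbol\phi_0)=\tfrac\theta2(\boldsymbol\psi_i-\mu\boldsymbol\phi_0).$$
Let $H_k$ be the principal submatrix of $H$ on $\mathcal G_1\cup\dots\cup\mathcal G_k$. The entries between different generations are zero, and $H_T\succeq tI$.

*The perturbation.* We shall change only these zero entries. The plus points are linearly independent, so every sufficiently small symmetric change is realized by points in $\mathbb R^{m-1}$ with the same norms.

Choose $0=\beta_1<\beta_2<\dots<\beta_T<\min\{t/(2m),\,t^2/5\}$. Take $\beta_T$ so small that any new entries in $[0,2\beta_T]$ are realizable and leave $H_T\succeq\frac12tI$. Once $H_k$ is fixed, define
$$\boldsymbol c_k=H_k^{-1}\boldsymbol e,\qquad\tau_k=\boldsymbol e^T\boldsymbol c_k\in(0,\,2m/t].$$
In particular $\beta_T\tau_k<1$.

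For $k=2,\dots,T$ in turn, set the block with rows $\mathcal G_k$ and columns $\mathcal G_1\cup\dots\cup\mathcal G_{k-1}$ equal to $\beta_k\boldsymbol e\boldsymbol e^T+Z_k$, where
$$Z_k\boldsymbol c_{k-1}=\boldsymbol 0,\qquad\boldsymbol e^TZ_k=\boldsymbol 0^T,\qquad\operatorname{rank}Z_k=|\mathcal G_k|-1. \tag{3.1}$$
Such a matrix exists because the block has no more rows than columns. Scale $Z_k$ so that all entries of the block lie in $(\beta_{k-1},2\beta_T)$ and
$$\|Z_k\boldsymbol c_j\|_\infty<(\beta_k-\beta_{j+1})\tau_j\qquad(j\le k-2), \tag{3.2}$$
where $\boldsymbol c_j$ is padded with zeros.

Each block has full row rank. Indeed, if $\boldsymbol z^T$ annihilates it, multiplication by $\boldsymbol c_{k-1}$ gives $\boldsymbol z^T\boldsymbol e=0$. Then $\boldsymbol z^TZ_k=\boldsymbol 0^T$, so $\boldsymbol z$ is a multiple of $\boldsymbol e$, and hence zero.

*The full problem.* Let $\boldsymbol\psi_*=\frac12(\boldsymbol\psi_++\boldsymbol\psi_-)$. Using $\cosh s\le\exp(s^2/2)$, we have
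$$\boldsymbol\psi_*^T\boldsymbol\psi_\pm=\|\boldsymbol\psi_*\|^2=\exp(4t^2)\cosh(2t-4t^2)-1\in[4t^2,\ \exp(6t^2)-1].$$
Every decoy has the larger value $\boldsymbol\psi_*^T\boldsymbol\psi_i=\exp(8t^2)-1$. Hence $\frac12(\boldsymbol p_++\boldsymbol p_-)$ is the point of $\operatorname{conv}\mathcal D$ nearest to the origin. The problem is non-degenerate, with support vectors $\boldsymbol v_0,\boldsymbol v_+,\boldsymbol v_-$. Also
$$h_*^2\ge\tfrac54\theta^2t^2,\qquad\|\boldsymbol p_i\|^2=\tfrac12\theta^2\mu(1+\mu)\le0.54\,\theta^2t. \tag{3.3}$$
Thus $\|\boldsymbol p_i\|^2/h_*^2<7T$, which proves (i).

*The outer iterations.* Let $k<T$, and suppose that $\mathcal S_k=\{0\}\cup\mathcal G_1\cup\dots\cup\mathcal G_k$. Put $\beta=\beta_{k+1}$ and $\boldsymbol y=\beta\sum_i(\boldsymbol c_k)_i\boldsymbol\psi_i$, so that $\|\boldsymbol y\|^2=\beta^2\tau_k$. Then
$$\frac{\boldsymbol y^T\boldsymbol\psi_i}{\beta}=\begin{cases}1,&i\in\mathcal G_1\cup\dots\cup\mathcal G_k,\\ \beta\tau_k,&i\in\mathcal G_{k+1},\\ \beta_l\tau_k+(Z_l\boldsymbol c_k)_i,&i\in\mathcal G_l,\ l>k+1,\\ (\exp(8t^2)-1)\tau_k,&i=\pm.\end{cases}$$
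By (3.2) and the choice of $\beta_T$, the second value is strictly the least. So $\boldsymbol q=\frac\theta2(\boldsymbol y-\mu\boldsymbol\phi_0)$ satisfies $\boldsymbol q^T\boldsymbol p_i\ge\|\boldsymbol q\|^2$, with equality exactly for $i\in\mathcal G_{k+1}$.

Since $\boldsymbol e^TZ_{k+1}=\boldsymbol 0^T$, the mean of the $\boldsymbol\psi_i$ over $\mathcal G_{k+1}$ has the same inner product as $\boldsymbol y$ with each earlier $\boldsymbol\psi_j$. Hence $\boldsymbol q$ is the projection onto $\mathcal L(\mathcal S_k)$ of the mean of the corresponding $\boldsymbol p_i$. By (2.2), $\boldsymbol q/\|\boldsymbol q\|$ solves SP$(\mathcal S_k)$.

The support vectors are $\{0\}\cup\mathcal G_{k+1}$, and their multipliers are positive. The full row rank of the block gives the linear independence needed for non-degeneracy. By (3.3),
$$0<h(\mathcal S_k)^2=\tfrac14\theta^2(\mu^2+\beta^2\tau_k)<\tfrac14\theta^2(1.05t^2+0.2t^2)\le\tfrac14h_*^2.$$
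Every decoy has residual diagonal element at least $\theta^2\lambda_{\min}(H_T)>1/(40T)$ with respect to $\boldsymbol v_0$ and any other decoys. If $\boldsymbol v_0$ is the second pivot, its residual $1-\theta^2$ also exceeds this bound.

*The start and the finish.* Move the point of $\mathcal G_2$ slightly towards the origin, so that it forms the unique closest pair with $\boldsymbol v_0$. The finitely many problems above are non-degenerate and the required inequalities are strict, so our conclusions survive a small enough move.

In the row of $H$ for this point, the unique least entry is $\beta_2$, in column $\mathcal G_1$. Step 1 therefore gives $\mathcal S_1=\{0\}\cup\mathcal G_1$, and (ii) and (iii) follow by induction.

When the rule stops, the vector $\boldsymbol p$ in (2.3) lies in $\mathcal L(\mathcal S)$. Then $h(\mathcal S)=\|\boldsymbol p\|\ge h_*$, so the solution is that of the full problem. Its support vectors $\boldsymbol v_\pm$ must be pivots, which proves (iv). □

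**Remark 3.3.** The proof also works when every $\mathcal G_k$ is a singleton, and copies of $\boldsymbol v_+$ may then be added to increase $m$. Each of the first $T-1$ problems offers just one new support vector. From this start, any rule that draws its new pivots from the current support vectors needs $\Omega(\rho^2)$ outer iterations to reach $h_*/2$, even if it is randomized.

## 4. A randomized pivoting scheme

To use fewer outer iterations we must look beyond the support vectors. We sample constraints with weights that grow with past violations, following the idea of Clarkson (1995). As in the optimistic methods of Rakhlin and Sridharan (2013), the current violation serves as a prediction of the next one. The stability of such weights under short steps is also central to Carmon *et al.* (2021).

Again scale so that $R=1$. Let $4\le B\le m$, and put
$$\nu=\lfloor B/2\rfloor,\qquad\lambda=\tfrac18\log\nu,\qquad\bar r=\frac{\log m}{\log\nu}.$$
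The scheme keeps a working set $\mathcal W\subset\mathcal D$, initially empty. It runs one *stage* for each of $\eta=\frac12,\frac14,\dots$, ending with the first $\eta\le\varepsilon$. A stage has parameters
$$\Lambda_\eta=\rho^2/\eta,\qquad A=\big\lceil16\bar r^{2/3}\Lambda_\eta^{1/3}+256\Lambda_\eta/\nu\big\rceil,\qquad s=2\eta(\Lambda_\eta/A)^{1/2},$$
and proceeds as follows.

1. Set $L_{\boldsymbol p}=0$ for all $\boldsymbol p\in\mathcal D$.
2. Let $\boldsymbol x_0=\boldsymbol x(\mathcal W)$, and define probability distributions on $\mathcal D$ by
$$\pi_{\boldsymbol p}\propto\exp(\lambda L_{\boldsymbol p}/s),\qquad\pi'_{\boldsymbol p}\propto\exp\big(\lambda(L_{\boldsymbol p}+\ell_{\boldsymbol p}(\boldsymbol x_0))/s\big).$$
Draw $\boldsymbol p_1,\dots,\boldsymbol p_\nu$ independently from $\frac12(\pi+\pi')$, and request their columns.
3. Compute $\boldsymbol x_j=\boldsymbol x(\mathcal W\cup\{\boldsymbol p_1,\dots,\boldsymbol p_j\})$ for $j\le\nu$. Among $\boldsymbol x_0,\dots,\boldsymbol x_{\nu-1}$, let $\boldsymbol y$ minimize
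$$\omega(\boldsymbol x)=\tfrac12\sum_{\boldsymbol p}(\pi_{\boldsymbol p}+\pi'_{\boldsymbol p})\,\ell_{\boldsymbol p}(\boldsymbol x)^2.$$
Put $\Delta=\|\boldsymbol x_\nu\|^2-\|\boldsymbol x_0\|^2$, and add all the $\boldsymbol p_j$ to $\mathcal W$.
4. If $\Delta\le s^2$ and $\nu\,\omega(\boldsymbol y)\le s^2$, then *accept* $\boldsymbol y$ and add $\ell_{\boldsymbol p}(\boldsymbol y)$ to each $L_{\boldsymbol p}$.
5. End the stage if $A$ vectors have been accepted. Otherwise return to step 2.

Steps 2–4 form one outer iteration, with at most $2\nu\le B$ columns. Every quantity in them can be computed from the columns received.

**Theorem 4.1.** *Let $4\le B\le m$ and suppose that (2.4) holds. The scheme stops with an accurate set of pivots, and its expected number of outer iterations is*
$$O\big(\Lambda/B+(\log m/\log B)^{2/3}\Lambda^{1/3}\big).$$

*Proof.* We show by induction that each stage begins with
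$$h_*^{-2}-\|\boldsymbol x(\mathcal W)\|^2\le4\eta\rho^2=As^2. \tag{4.1}$$
This is clear for $\eta=1/2$.

First we bound the length of a stage. By (2.6), $\Delta\ge\sum_j\ell_{\boldsymbol p_j}(\boldsymbol x_{j-1})^2$. Conditionally on earlier iterations, $\boldsymbol p_j$ is independent of $\boldsymbol x_{j-1}$. Hence
$$\mathbb E\,\Delta\ge\sum_{j=1}^\nu\mathbb E\,\omega(\boldsymbol x_{j-1})\ge\nu\,\mathbb E\,\omega(\boldsymbol y).$$
By Markov's inequality, the conditional probability of rejection is at most $2\,\mathbb E\Delta/s^2$. By (4.1), the values of $\Delta$ in a stage sum to at most $As^2$. The expected number of rejections is thus at most $2A$, and that of iterations at most $3A$.

Next consider an accepted iteration, and put $u_{\boldsymbol p}=\lambda\ell_{\boldsymbol p}(\boldsymbol y)/s$ and $\zeta=\lambda/\sqrt\nu<1$. The second test in step 4 gives
$$\sum\pi_{\boldsymbol p}u_{\boldsymbol p}^2\le2\zeta^2,\qquad\sum\pi'_{\boldsymbol p}u_{\boldsymbol p}^2\le2\zeta^2. \tag{4.2}$$
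Let $\Phi=\sum\exp(\lambda L_{\boldsymbol p}/s)$, and let $\Phi^+$ and $\pi^+$ be the values of $\Phi$ and $\pi$ after the update.

The first test and (2.6) give $\|\boldsymbol y-\boldsymbol x_0\|\le s$. The exponents defining $\pi^+$ and $\pi'$ therefore differ by at most $\lambda$, so $\pi^+_{\boldsymbol p}\le\exp(2\lambda)\pi'_{\boldsymbol p}=\nu^{1/4}\pi'_{\boldsymbol p}$. By (4.2),
$$\sum_{u_{\boldsymbol p}>1}\pi^+_{\boldsymbol p}\le2\nu^{1/4}\zeta^2=\frac{\log\nu}{4\nu^{1/4}}\,\zeta\le\frac\zeta2.$$
For the other terms we use $\exp(u)\le1+2u$ on $[0,1]$. With (4.2) and the Cauchy–Schwarz inequality, this yields
$$\Big(1-\frac\zeta2\Big)\frac{\Phi^+}{\Phi}\le\sum_{u_{\boldsymbol p}\le1}\pi_{\boldsymbol p}\exp(u_{\boldsymbol p})\le1+3\zeta.$$
Thus $\log\Phi$ increases by at most $4\zeta$.

Initially $\Phi\le m^2$. At the end of the stage we therefore have $\lambda L_{\boldsymbol p}/s\le2\log m+4A\zeta$ for every $\boldsymbol p$. Let $\boldsymbol z$ be the mean of the accepted vectors. By convexity and the choice of $A$,
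$$\ell_{\boldsymbol p}(\boldsymbol z)\le\frac{L_{\boldsymbol p}}A\le s\Big(\frac{16\bar r}A+\frac4{\sqrt\nu}\Big)=\eta\Big(\frac{32\bar r\Lambda_\eta^{1/2}}{A^{3/2}}+\frac{8\Lambda_\eta^{1/2}}{(A\nu)^{1/2}}\Big)\le\eta.$$

Now $\boldsymbol z$ lies in the span of the pivots, and $\|\boldsymbol z\|\le\|\boldsymbol x(\mathcal W)\|\le1/h_*$. Hence
$$h_*\ge h(\mathcal S)\ge\frac{1-\eta}{\|\boldsymbol x(\mathcal W)\|}\ge(1-\eta)h_*.$$
This proves accuracy after the last stage. It also gives $h_*^{-2}-\|\boldsymbol x(\mathcal W)\|^2\le2\eta\rho^2$, which is (4.1) for the next stage.

Finally, the two terms in $A$ grow geometrically from stage to stage, and the last stage has $\Lambda_\eta<2\Lambda$. Since $\nu\ge B/3$ and $\log\nu\ge\frac13\log B$, summing $3A$ gives the result. □

The upper bound in (2.5) follows by taking the better of this scheme and the greedy one. For $B=2,3$ the greedy scheme alone suffices.

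## 5. Lower bounds for all schemes

### 5.1. A reduction

A *configuration* is a list of vectors $\boldsymbol\psi_1,\dots,\boldsymbol\psi_{m-1}$ with $\|\boldsymbol\psi_i\|^2\le3$, for which some $\boldsymbol x$ satisfies
$$\boldsymbol x^T\boldsymbol\psi_i\ge1\quad\text{for all }i,\qquad\|\boldsymbol x\|^2\le\Lambda/25. \tag{5.1}$$
Repetitions are allowed. Its data set has plus points $\boldsymbol v_i=(2/\rho,\boldsymbol\psi_i)$ and one minus point $\boldsymbol v_m=\boldsymbol 0$. We call $\mathcal S$ *deficient* if some convex combination of all the $\boldsymbol\psi_i$ is orthogonal to $\boldsymbol\psi_j$ for every $j\in\mathcal S\setminus\{m\}$.

**Lemma 5.1.** *Take any finite family of configurations. For the linear kernel, their data sets satisfy (2.4) with $R=1$, and no deficient set is accurate. The same holds for the Gaussian kernel, with $R=1/\sigma$, for all sufficiently large $\sigma$.*

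*Proof.* For the linear kernel, $\|\boldsymbol v_i\|\le2$ shows that $R=1$ is valid. By (5.1), every convex combination of the $\boldsymbol\psi_i$ has squared norm at least $25/\Lambda$. Thus $h_*^2\ge\rho^{-2}(1+25\varepsilon/4)$. Since $(1-\varepsilon)^{-2}\le1+6\varepsilon$, we obtain
$$(1-\varepsilon)h_*>1/\rho. \tag{5.2}$$

Let $\bar{\boldsymbol\psi}=\sum\gamma_i\boldsymbol\psi_i$ witness that $\mathcal S$ is deficient. The subspace $\mathcal V$ orthogonal to $(0,\bar{\boldsymbol\psi})$ contains all the pivot points. If $\bar{\boldsymbol v}_i$ is the projection of $\boldsymbol v_i$ onto $\mathcal V$, then $\sum\gamma_i\bar{\boldsymbol v}_i=(2/\rho,\boldsymbol 0)$. So (2.2) gives $h(\mathcal S)\le1/\rho$, and $\mathcal S$ is not accurate.

For the Gaussian kernel put $\boldsymbol\chi(\boldsymbol v)=\sigma(\boldsymbol\phi(\boldsymbol v)-\boldsymbol\phi(\boldsymbol 0))$. Then $\|\boldsymbol\chi(\boldsymbol v)\|\le\|\boldsymbol v\|$, and $\boldsymbol\chi(\boldsymbol u)^T\boldsymbol\chi(\boldsymbol v)\to\boldsymbol u^T\boldsymbol v$ as $\sigma\to\infty$. Hence $R=1/\sigma$ is valid, and $\sigma h_*$ tends to the margin for the linear kernel.

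For $\boldsymbol w\in\mathcal L(\mathcal S)$, Pythagoras' theorem gives
$$\boldsymbol w^T\boldsymbol\phi(\boldsymbol v_i)=\exp\big(-\|\boldsymbol v_i-\bar{\boldsymbol v}_i\|^2/(2\sigma^2)\big)\,\boldsymbol w^T\boldsymbol\phi(\bar{\boldsymbol v}_i).$$
It follows that
$$\sigma h(\mathcal S)\le\tfrac12\Big\|\sum\gamma_i\boldsymbol\chi(\bar{\boldsymbol v}_i)\Big\|+O(1/\sigma)\longrightarrow1/\rho.$$
The inequality (5.2) is strict, and there are finitely many configurations and sets $\mathcal S$. The claim follows. □

For either kernel, the diagonal of $K$ and column $m$ are determined by the norms of the $\boldsymbol\psi_j$. Column $i<m$ is determined by these norms and the products $\boldsymbol\psi_i^T\boldsymbol\psi_j$. We may therefore suppose that a scheme knows the norms and receives columns of the Gram matrix of the configuration.

### 5.2. Two simple bounds

Suppose that $\Lambda\ge50$ and $m\ge(B+1)\Lambda$, and put $n=\lfloor\Lambda/25\rfloor$. Any list drawn from $n$ orthonormal vectors is a configuration. A pivot set is deficient if it misses a vector occurring in the list. If all $n$ occur, every scheme needs $n$ pivots, and hence $\Omega(\Lambda/B)$ iterations.

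Against a deterministic scheme we use an adversary in the manner of Nemirovski and Yudin (1983). In iteration $k<n$, assign the $k$th vector to all newly requested plus points, and report that they are orthogonal to all unassigned points. After $n-1$ iterations some points remain unassigned, since $(n-1)B<m-1$. Give these the $n$th vector. All answers were consistent, and the pivot set is deficient. Thus $\Omega(\Lambda)$ iterations are needed.

### 5.3. A chain with concealed links

Randomly placed chains of differences appear in Carmon *et al.* (2021). Two further features are needed here. A column displays products with all points at once, so the unexplored part of the chain must look exactly like the remaining data. Also, each link must delay the scheme for many iterations. We shall obtain a delay of order $r$ per link while increasing $\|\boldsymbol x\|^2$ in (5.1) only by a factor of order $r$.

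**Theorem 5.2.** *Let $r,J$ be positive integers with $rJ^3\le\Lambda/50$ and $m\ge\Lambda(B+1)^r$. There is a distribution on finitely many configurations with the following property. For every scheme with batch size $B$, the indices requested in the first $\lfloor rJ/20\rfloor$ outer iterations form a deficient set with probability at least $3/4$.*

*Proof.* Take orthonormal vectors $\boldsymbol g_0$, $\boldsymbol g_{j,l}$ and $\boldsymbol f_i$, where $1\le j\le J$, $1\le l\le r$ and $1\le i<m$. Write $\boldsymbol g_j=\boldsymbol g_{j,r}$ for $j\ge1$. Each point is either a *background* point or has a *type* $(j,l)$, with *link* $j$ and *level* $l$. Its vector is
$$\boldsymbol\psi_i=\begin{cases}J^{-1}\boldsymbol g_0+\sqrt2\,\boldsymbol f_i,&\text{background},\\ J^{-1}\boldsymbol g_0-\boldsymbol g_{j-1}+\boldsymbol g_{j,l},&\text{type }(j,l).\end{cases} \tag{5.3}$$
All squared norms are at most 3, and outside link 1 they equal $2+J^{-2}$. The vector $\boldsymbol x=J(\boldsymbol g_0+\sum_{j,l}\boldsymbol g_{j,l})$ satisfies
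$$\boldsymbol x^T\boldsymbol\psi_i=1,\qquad\|\boldsymbol x\|^2=J^2(1+rJ)\le\Lambda/25.$$
So every assignment of types gives a configuration.

The vectors of types $(1,r),\dots,(J,r)$ sum to $\boldsymbol g_J$, which is orthogonal to every point not of type $(J,r)$. Hence, if all these types occur, *a set containing no point of type $(J,r)$ is deficient*.

*The distribution.* Put $\kappa=10J^2(B+1)^{r-1}/(m-1)<1$. Independently for each point, make it background with probability $1-\kappa$. Otherwise choose its link uniformly, and choose its level independently with
$$\Pr(\text{level}\ge l)=(B+1)^{1-l},\qquad1\le l\le r.$$
A point has type $(j,r)$ with probability $10J/(m-1)$. The probability that one of these $J$ types is absent is at most $J\exp(-10J)<1/100$.

*A simulation.* Fix the random numbers of the scheme, and order the types lexicographically. A referee holds a *position* $(j,l)$, initially $(1,1)$. At this position the referee has disclosed the link of every point in links $1,\dots,j$, and the type of every point whose type precedes $(j,l)$.

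Call the remaining points of link $j$ *open*. Call the points with no disclosed link *hidden*. The initial disclosure determines all the norms.

When the scheme makes its requests, the referee advances one type at a time, disclosing as it goes. It advances at least once, and stops as soon as the types of all the requested points that were open have been disclosed. If it passes $(J,r)$, the simulation ends. Otherwise it returns the requested columns, on the assumption that every requested point that was hidden is a background point.

We check that these columns can be computed from the disclosures. Let $(j,l)$ now be the new position. By assumption, a requested point is background or has a known type preceding $(j,l)$. Consider its product with any other point whose type is undisclosed.

- For an open point, the unknown part of (5.3) is $\boldsymbol g_{j,l'}$ with $l'\ge l$.
- For a hidden point $i$, the unknown part is either $\sqrt2\boldsymbol f_i$ or $-\boldsymbol g_{j'-1}+\boldsymbol g_{j',l'}$ with $j'>j$.

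In both cases the unknown part is orthogonal to the requested vector. The answers are therefore functions of the disclosures, and they are correct for as long as the assumption is true. If a disclosure contradicts the assumption, let the referee return any fixed answer.

*The probabilities.* Both the requests and the referee's decisions to stop advancing depend only on what has been disclosed. Conditionally on the history, each undisclosed point therefore has its original distribution, conditioned only on being open or on being hidden. At position $(j,l)$, a hidden point belongs to a link with probability at most $\kappa$. An open point has level at least $l+d$ with probability at most $(B+1)^{-d}$.

The expected advance in one iteration is thus at most
$$1+B\sum_{d\ge1}(B+1)^{-d}=2.$$
Ending the simulation takes a total advance of $rJ$. By Markov's inequality, this happens within $rJ/20$ iterations with probability at most $1/10$. The probability that the assumption fails in that time is at most
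$$\frac{rJ}{20}\,B\kappa\le\frac{rJ^3(B+1)^r}{2(m-1)}\le\frac1{50}.$$

Outside these two events the simulation agrees with the true run, and no point of type $(J,r)$ is requested. The requested set is therefore deficient with probability at least $1-0.01-0.1-0.02>3/4$. □

### 5.4. Completion of the proof of Theorem 2.2

If $\Lambda<50$, the claimed lower bounds are constant, and at least one iteration is needed. Let $\Lambda\ge50$. Section 5.2 gives the deterministic bound and the term $\Lambda/B$. For the remaining term choose
$$r=\min\Big\{\Big\lfloor\frac{\log(m/\Lambda)}{\log(B+1)}\Big\rfloor,\ \Big\lfloor\frac\Lambda{50}\Big\rfloor\Big\}\ge1,\qquad J=\Big\lfloor\Big(\frac\Lambda{50r}\Big)^{1/3}\Big\rfloor\ge1.$$
By Theorem 5.2 and Lemma 5.1, every scheme has a data set on which its expected number of iterations is at least
$$3rJ/80=\Omega(r^{2/3}\Lambda^{1/3}).$$

Write $r_0=\log m/\log B$. There are three cases.

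- If $m\ge\Lambda^2$, then $r=\Omega(\min\{r_0,\Lambda\})$, as required.
- If $m<\Lambda^2$ and $B\ge\Lambda^{1/3}$, then $r_0\le6\le6r$, which again suffices.
- If $m<\Lambda^2$ and $B<\Lambda^{1/3}$, then $r_0=O(\log\Lambda)$. The second term of (2.5) is $O(\Lambda^{2/3})$ and is absorbed by $\Lambda/B$.

This completes the proof. □

## 6. Additional issues

The lower bounds concern the set of all columns ever requested. They therefore apply also to schemes that discard pivots, a possibility raised by Fletcher and Zanghirati. Theorem 5.2 makes no use of the stopping requirement, so it applies as well to methods that are allowed to fail.

Part of the bound survives if a scheme may also request isolated entries of $K$ in each iteration. Take $r=1$ in Theorem 5.2. An entry involving a point that was not hidden is determined once the referee has advanced. An entry between two distinct hidden points has the background value unless both belong to links, which has probability at most $\kappa^2\le\Lambda^{4/3}/m^2$. Allowing $m^2/(10\Lambda^{4/3})$ entries in total thus adds at most $1/10$ to the exceptional probability. Under the hypotheses of Theorem 2.2, $\Omega(\Lambda^{1/3})$ iterations are still needed.

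There are three limitations. First, the examples have dimension of order $m$, so they say nothing about data in the plane. Second, Theorem 2.2 does not cover methods that inspect the coordinates of the points. Third, its Gaussian lower bound uses a wide kernel, for which $R$ is small. We have not determined the corresponding bound when $R$ must be of order one. We also note that we have counted columns and iterations only: the scheme of Section 4 solves $\nu$ QPs per iteration and sums over all pairs, and we make no claim about its speed in practice.

## 7. Conclusion

From a separable start and with non-degenerate subproblems, pivoting on support vectors needs, in the worst case, $\Theta(\rho^2)$ outer iterations and $2^{\Theta(\rho^2)}$ pivots to reach half the optimal margin. This is so for the Gaussian kernel even when the solution has only three support vectors.

Theorem 2.2 shows how much can be gained by changing the rule. For example, take $B=\lceil\Lambda^{2/3}\rceil$, and let $(B+1)\Lambda\le m\le\Lambda^C$ for a fixed $C$. Then $O(\Lambda)$ pivots and $O(\Lambda^{1/3})$ outer iterations suffice in expectation, with constants depending on $C$. No scheme that works from columns of the kernel matrix can improve the worst-case order of either count.
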